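# Optimal triply robust estimation of causal effects using linked data from multiple sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data linkage supplies additional confounders for part of a study population. For one supplementary source, Luo, Zhang and Li (2023) proposed an estimator of the average treatment effect that is asymptotically normal on a union of three models, and stated that it is efficient when all three hold. We construct an estimator that is optimal throughout this union, for any number of sources and for nonmonotone linkage patterns. Its Wald intervals are uniformly valid. At every law in the union, it has the smallest variance among asymptotically linear estimators that are uniformly root-$n$ consistent near that law. When all working models are correct, this variance can lie strictly between the classical efficiency bound and the variance of the earlier estimator. A variant attains the classical bound and remains triply robust pointwise. We also show that uniform triple robustness cannot be extended to general missingness at random.

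*Keywords:* Control variate; Data linkage; Missing confounder; Multiple robustness; Uniform inference.

## 1 Introduction

Large observational databases often lack important confounders. Linking them to other sources recovers these variables for some units, but the linked units may not represent the study population. An analysis must correct for both confounding and selection, and should still use what is known about the unlinked units.

Several methods address this problem. Yang and Ding (2020) used the primary data to construct control variates, and Sun et al. (2022) combined treatment and selection weights. The efficiency theory for two-phase samples is due to Robins et al. (1994). Estimators attaining their bound include those of Rose and van der Laan (2011), Levis et al. (2025) and Qiu et al. (2026). Bolouri (2026) treated monotone missing confounders, and Berrett (2024) treated nonmonotone patterns under smoothness conditions. Williamson et al. (2012) proposed multiply robust estimators, but Evans et al. (2020) pointed out that their working models are not variation independent.

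The closest work is Luo et al. (2023), who use four variation independent working models. Their Theorem 3 states that their estimator is asymptotically normal if any of three pairs of models is correct, and efficient if all four are correct. It makes no efficiency claim when a model is wrong. Moreover, their estimator ignores the treatments and outcomes of unlinked units, and the efficiency claims in their Theorems 2 and 3 fail in general; see Section 5. One cannot simply substitute a classical efficient estimator, because we show that such an estimator generally loses uniform triple robustness.

This paper finds the best triply robust estimator. It uses the same four working models, allows any number of sources, and gives uniformly valid confidence intervals. We prove a matching variance lower bound at every law in the union model. The bound is not the usual tangent space bound. Rapid joint oscillations of the selection probability and the law of treatment and outcome create additional directions against which an estimator must be protected. We identify these directions, together with the information in unlinked outcomes that remains usable.

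The construction draws on familiar ideas: a growing number of moments (Chamberlain, 1987), specification tests based on trigonometric functions (Bierens, 1982), and consistent moment selection (Andrews, 1999). Cao et al. (2009), Tan (2010) and Rotnitzky et al. (2012) minimized variance under misspecification within specified classes of doubly robust estimators. Our lower bounds use random partitions in the manner of Robins and Ritov (1997), and are related to the hardness of testing conditional independence (Shah and Peters, 2020).

Section 2 gives the setting, and Section 3 presents the estimator and the main theorem. Section 4 relates it to classical efficiency and to missing data. Section 5 contains an example, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Notation, assumptions, and identification

The primary dataset records covariates $X$, a binary treatment $Z$ and an outcome $Y=ZY_1+(1-Z)Y_0$. The target is $\tau=E(Y_1-Y_0)$. There are $K$ supplementary sources, which record $V=(V_1,\dots,V_K)$. All covariates are Euclidean vectors.

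Let $R$ be the set of sources to which a unit is linked. It equals either $F=\{1,\dots,K\}$ or a member of a known nonempty collection $\mathcal R_0$ of proper subsets of $F$. Write
$$I_S=1(R=S),\quad I=I_F,\quad X_S=(X,V_S),\quad W_S=(X_S,Z,Y),\quad L=(Z,X,V),\quad D=W_F.$$
We observe $n$ independent copies of $O=(R,W_R)$, and $P$ denotes the law of $(R,D)$. The setting of Luo et al. (2023) is $K=1$.

**Assumption 1.** $R\perp\!\!\!\perp(Y,Z,V)\mid X$.

**Assumption 2.** $Z\perp\!\!\!\perp(Y_0,Y_1)\mid(X,V)$.

The selection probabilities are $\rho_S=\mathrm{pr}(R=S\mid X)$, with $\rho=\rho_F$. The propensity score is $\pi=\pi_1=\mathrm{pr}(Z=1\mid X,V)$, with $\pi_0=1-\pi$. The outcome means are $\mu_z=E(Y\mid Z=z,X,V)$, with $\mu=\mu_Z$. Put $\delta_z=E(\mu_z\mid X)$ and $\delta_{S,z}=E(\mu_z\mid X_S)$.

Fix a product probability measure $\nu=\nu_1\times\dots\times\nu_K$ and a nondegenerate probability measure $\lambda$ on the real line. Let $c$ and $C$ be positive constants.

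**Assumption 3.** Given $X$, $V$ has a $\nu$-density $f$. Given $L$, $Y$ has a $\lambda$-density $p$. All of $\rho_S,\pi_z,f,p$ are at least $c$, while $f\le C$ and $E(Y^4\mid L)\le C$.

This covers binary outcomes, and also normal errors if $\lambda$ is a narrower normal law. No smoothness in the covariates is assumed. Under these assumptions, $f$ and $\mu$ are identified from the fully linked units, and $\tau=\tau(P)=E(\delta_1-\delta_0)$.

## 3 Estimation

### 3.1 Semiparametric models

We use working models $\rho_S(X;\alpha)$, $\pi(X,V;\beta)$, $\mu(L;\gamma)$ and $f(V\mid X;\theta)$. The parameter $\eta=(\alpha,\beta,\gamma,\theta)$ ranges over a product $\Theta$ of four compact convex Euclidean sets. Among laws satisfying Assumption 1, define three submodels as in Luo et al. (2023):

- $\mathcal M_1$: the selection and propensity models are correct;
- $\mathcal M_2$: the selection and outcome models are correct;
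- $\mathcal M_3$: the outcome model and the imputation model $f$ are correct.

Let $\mathcal M_{\rm union}$ be their union, and let $J(P)=\{j:P\in\mathcal M_j\}$.

The estimate $\hat\eta$ minimizes $|\mathbb P_nU(\eta)|$, where $\mathbb P_n$ is the sample mean and $U(O;\eta)$ stacks four estimating functions. Each involves only its own parameter, has the dimension of that parameter, and has mean zero at the true value whenever its model is correct. The usual likelihood and least squares equations have this form.

**Assumption 4.**

(a) The working functions and $U$ are twice continuously differentiable in $\eta$. With their first two derivatives, they are bounded by $C$ and $C(1+|Y|)$, respectively. The working $\rho_S,\pi_z,f$ are at least $c$.

(b) The outcome model has a treatment main effect: $\partial(\mu_1-\mu_0)/\partial\gamma_1\ge c$.

(c) There is $\eta_P\in\Theta$, at distance at least $c$ from the boundary, with $PU(\eta_P)=0$ and $|PU(\eta)|\ge c|\eta-\eta_P|$ on $\Theta$.

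Let $\mathcal P(c,C)$ be the set of laws in $\mathcal M_{\rm union}$ satisfying Assumptions 1–4. We call a law *regular* if it belongs to some $\mathcal P(c,C)$.

The estimator of Luo et al. (2023) is $\hat\tau_{\rm tr}=\mathbb P_n\varphi(\hat\eta)$, where $\varphi=\varphi_1-\varphi_0$ and
$$\varphi_z=\frac I\rho\left\{\frac{1(Z=z)(Y-\mu_z)}{\pi_z}+\mu_z-\delta_z\right\}+\delta_z$$
is evaluated under the working models, with $\delta_z$ computed by integration. For a smooth function $g(O;\eta)$, the influence function of $\mathbb P_ng(\hat\eta)$ is
$$\zeta[g]=g-Pg+(P\partial_\eta g)\iota,\qquad \iota=-(P\partial_\eta U)^{-1}U,\tag{1}$$
with all terms evaluated at $\eta_P$. We write $\psi_{\rm tr}=\zeta[\varphi]$.

To compare estimators, define
$$\mathcal N_\epsilon(P)=\{P'\in\mathcal M_{\rm union}:|dP'/dP-1|\le\epsilon\}.$$
An estimator $T_n$ is *stable at $P$* if, for some $\epsilon>0$,
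$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P'\in\mathcal N_\epsilon(P)}P'\{\sqrt n|T_n-\tau(P')|>M\}=0.$$
This asks only that triple robustness hold uniformly on an arbitrarily small neighbourhood. By Lemmas S1 and S2, $\hat\tau_{\rm tr}$ is stable at every regular law.

### 3.2 Control variates

Below, $u$ ranges over the functions $\cos(t^{\rm T}\cdot)$ and $\sin(t^{\rm T}\cdot)$ with rational $t$. Their span is dense in $L_2$ of any probability measure. A vector-valued $u$ is such a function times a coordinate vector.

Put $A_S=I_S-I\rho_S/\rho$. Evaluated under the working models, each of the following families has mean zero when the model in its subscript is correct:
$$\mathcal G_\rho=\{A_Su(W_S):S\in\mathcal R_0\},\qquad \mathcal G_\pi=\{I(Z-\pi)u(X,V)\},$$
$$\mathcal G_\mu=\{I(Y-\mu)u(L)\},\qquad \mathcal G_f=\{I[u(X,V)-E_\theta(u\mid X)]\}.$$

Under $\mathcal M_3$, both $\rho$ and $\pi$ are unknown, so the outcomes of incompletely linked units are harder to use. Let $m=(-\mu_0,\mu_1)^{\rm T}$. For any function $b=(b_0,b_1)^{\rm T}$ of $X_S$, conditioning first on $(X,V)$ gives
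$$E\{b_Z(Y-\delta_{S,Z})\mid X_S\}=\mathrm{cov}(\pi,b^{\rm T}m\mid X_S).\tag{2}$$
This vanishes for every $\pi$ if $b^{\rm T}m$ does not depend on the missing covariates. For example, if $V$ is scalar and $\mu_z$ is linear in $V$ with slope $c_z$, we may take $b=(c_1,c_0)^{\rm T}$.

The set of such vectors can change discontinuously with $\gamma$, so we select them by a penalty. Let $q=\dim\gamma$ and $\partial_i=\partial/\partial\gamma_i$. Let $\mathrm{var}_S$ denote variance over the missing covariates under $\nu$, with $X_S$ fixed. For $\mathbf b=(b,b^1,\dots,b^q)\in\mathbb R^{2(q+1)}$, define the quadratic forms
$$\Lambda_0(\mathbf b;\gamma)=\mathrm{var}_S(b^{\rm T}m),\qquad \Lambda_1(\mathbf b;\gamma)=\sum_{i=1}^q\mathrm{var}_S(b^{i\rm T}m+b^{\rm T}\partial_im).$$
Given a pilot estimate $\tilde\gamma$ and $r=n^{-1/3}$, let $\mathbf b_u(X_S)$ minimize
$$|\mathbf b-u(X_S)|^2+r^{-4}\Lambda_0(\mathbf b;\tilde\gamma)+r^{-2}\Lambda_1(\mathbf b;\tilde\gamma).\tag{3}$$
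From its components form $b(\gamma)=b+\sum_i(\gamma_i-\tilde\gamma_i)b^i$. Let $\mathcal H_S$ consist of the functions
$$u(X_S)-E_\theta(u\mid X)\qquad\text{and}\qquad b_Z(\gamma)\{Y-\delta_{S,Z}(\gamma,\theta)\}.$$
Our last two families are $\mathcal G_I=\{I_Sh\}$ and $\mathcal G_A=\{A_Sh\}$, where $S\in\mathcal R_0$ and $h\in\mathcal H_S$.

The set $J(P)$ has six possible nonempty values. To each we assign a list of control variates, enumerated in an order that does not depend on $n$.

| $J$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|
| List | $\mathcal G_\rho,\mathcal G_\pi$ | $\mathcal G_\rho,\mathcal G_\mu$ | $\mathcal G_\mu,\mathcal G_f,\mathcal G_I$ | $\mathcal G_\rho$ | $\mathcal G_\mu,\mathcal G_A$ | $\mathcal G_A$ |

The list for $J$ is valid if any one of the submodels in $J$ holds. Failing to reject a wrong model therefore does not affect validity.

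### 3.3 Optimal triply robust estimation

Split the data into two parts of size $n_1=\lceil n^{3/4}\rceil$ and a third containing the rest. Denote their sample means by $\mathbb P^{(1)},\mathbb P^{(2)},\mathbb P^{(3)}$, and put $k=\lceil n^{1/20}\rceil$.

1. Fit $\tilde\eta$ on the first part. Retain a working model if $|\mathbb P^{(1)}g(\tilde\eta)|\le r$ for the first $k$ members of its family. Let $\hat J$ index the submodels whose two working models are retained. Let $g_1,\dots,g_k$ be the first members of the list for $\hat J$, or zero if $\hat J$ is empty.
2. Define $\tilde\zeta$ by replacing $(P,\eta_P)$ in (1) with $(\mathbb P^{(2)},\tilde\eta)$, using a generalized inverse if needed. Let $\hat a$ minimize the ridge criterion
$$\mathbb P^{(2)}\Big(\tilde\zeta\Big[\varphi-\sum_{l\le k}a_lg_l\Big]\Big)^2+|a|^2/k.$$
Put $\hat g=\varphi-\sum_l\hat a_lg_l$ and $\hat\sigma^2=\mathbb P^{(2)}(\tilde\zeta[\hat g])^2$.
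3. Fit $\hat\eta$ on the third part, and set $\hat\tau_{\rm opt}=\mathbb P^{(3)}\hat g(\hat\eta)$.

The following theorem is our main result.

**Theorem 1.**

*(a) For all $c$ and $C$, with $\Phi$ the standard normal distribution function,*
$$\sup_{P\in\mathcal P(c,C)}\sup_x\left|P\{\sqrt n(\hat\tau_{\rm opt}-\tau)/\hat\sigma\le x\}-\Phi(x)\right|\to0,$$
*and $\hat\sigma=O_p(1)$ uniformly on $\mathcal P(c,C)$. In particular, $\hat\tau_{\rm opt}$ is stable at every regular law.*

*(b) At every regular $P$, $\hat\tau_{\rm opt}$ is asymptotically linear with an influence function $\psi_{\rm opt}$. Moreover, $\hat\sigma^2$ converges in probability to $\sigma^2_{\rm opt}=P\psi_{\rm opt}^2$, and $\sigma^2_{\rm opt}\le P\psi_{\rm tr}^2$.*

*(c) Let $P$ be regular, and suppose that $X$ has no atoms if $P\in\mathcal M_3$. If an estimator is stable at $P$ and asymptotically linear at $P$ with influence function $\psi$, then*
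$$P\psi^2=\sigma^2_{\rm opt}+P(\psi-\psi_{\rm opt})^2.$$

Thus a single estimator is optimal whichever working models are correct. The condition on $X$ holds as soon as one covariate is continuous.

## 4 Extensions and connections

### 4.1 Connection with the classical efficiency bound

The full-data efficient influence function is (Hahn, 1998)
$$\phi=\mu_1-\mu_0-\tau+\{Z/\pi-(1-Z)/(1-\pi)\}(Y-\mu).$$
Let $\sigma_0^2$ be the variance of $\psi_0=I\{\phi-E(\phi\mid X)\}/\rho+E(\phi\mid X)$. For $K=1$, this is the bound stated by Luo et al. (2023). Let $\sigma^2_{\rm np}$ be the semiparametric efficiency bound under Assumptions 1 and 2, with no working models.

Let $\mathcal B_S(X_S)$ be the null space of $\Lambda_0+\Lambda_1$ at $\gamma_P$. For $K=1$, let $B(X)\subset\mathbb R^2$ consist of the first components $b$ of the vectors in $\mathcal B_\emptyset(X)$.

**Theorem 2.** *Let $P$ be regular.*

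*(a) We always have $\sigma^2_{\rm opt}\le\sigma_0^2$. If $P\notin\mathcal M_3$, then $\sigma^2_{\rm opt}\le\sigma^2_{\rm np}$.*

*(b) If all four working models are correct, then $\sigma^2_{\rm np}\le\sigma^2_{\rm opt}\le\sigma_0^2=P\psi_{\rm tr}^2$. If also $K=1$, then*
$$\begin{aligned}
\sigma_0^2&=E\phi^2+E\Big[\tfrac{1-\rho}{\rho}\,\mathrm{var}(\phi\mid X)\Big],\\
\sigma_{\rm opt}^2&=E\phi^2+E\Big[\tfrac{1-\rho}{\rho}\min_{b\in B(X)}\mathrm{var}\{\phi-b_Z(Y-\delta_Z)\mid X\}\Big],\\
\sigma_{\rm np}^2&=E\phi^2+E\Big[\tfrac{1-\rho}{\rho}\,\mathrm{var}(\phi\mid X,Z,Y)\Big].
\end{aligned}$$

The last formula is that of Robins et al. (1994). Part (a) shows that the precision which $\hat\tau_{\rm tr}$ attains with four correct models is matched or exceeded on the whole union.

Part (b) shows when $\hat\tau_{\rm tr}$ can be improved even with four correct models. For $K=1$, no stable improvement exists if $X$ has no atoms and $1,\mu_0,\mu_1$ are linearly independent functions of $V$ for almost every $X$. Otherwise the gain can be large, as Section 5 shows.

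The classical bound can be reached if pointwise robustness is enough. Define $\hat\tau^\dagger$ as in Section 3.3, but replace $\hat J$ by $\hat J\setminus\{3\}$ whenever the latter is nonempty.

**Proposition 3.** *At every regular law, $\hat\tau^\dagger$ is asymptotically linear with variance at most $\sigma^2_{\rm opt}$. Its variance is at most $\sigma^2_{\rm np}$ on $\mathcal M_1\cup\mathcal M_2$, and equals $\sigma^2_{\rm np}$ on $\mathcal M_1\cap\mathcal M_2$.*

Hence $\hat\tau^\dagger$ has both properties claimed in Theorem 3 of Luo et al. (2023). Under the conditions of Theorem 1(c), however, no asymptotically linear estimator with variance $\sigma^2_{\rm np}<\sigma^2_{\rm opt}$ is stable.

### 4.2 Connection with missing data

For $K=1$, missingness at random (MAR) means $R\perp\!\!\!\perp V\mid(X,Z,Y)$. Luo et al. (2023) noted the absence of a multiply robust proposal under this weaker assumption. The next result shows that their third submodel then gives no uniform protection.

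**Theorem 4.** *Let $K=1$, let $Y$ be binary, and let $P\in\mathcal M_3$ be regular. Suppose that $X$ has no atoms and that the eigenvalues of $\mathrm{var}(m\mid X)$ are bounded away from zero. For every $\epsilon>0$ there is $\Delta>0$ such that, for all $n$ and all estimators $T_n$,*
$$\sup_{P'}P'\{|T_n-\tau(P')|\ge\Delta\}\ge1/2.$$
*The supremum is over MAR laws with correct outcome and imputation models and $|dP'/dP-1|\le\epsilon$.*

## 5 Numerical illustration

We compute the variances in a simple design with $K=1$. Let $X$, $V$ and $Z$ be independent and uniform on $[0,1]$, $\{-1,1\}$ and $\{0,1\}$, and let $\rho$ be constant. Let $Y=ZV+\varepsilon$, where, given $L$, $\varepsilon$ is centred normal with variance $1$ if $Z=1$ and $s^2$ if $Z=0$. Use the outcome model $\gamma_1Z+\gamma_2+\gamma_3V+\gamma_4ZV$ and intercept-only models for the other components.

Here $\phi=V+2(2Z-1)\varepsilon$ and $B(X)=\{b:b_1=0\}$. The optimal choice $b_0=-2$ leaves conditional variance $3$. Also, $\mathrm{var}(\phi\mid X,Z,Y)=\mathrm{var}(V\mid Z,Y)\le1$. Theorem 2 gives
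$$\sigma^2_{\rm np}\le2s^2+2+\frac1\rho\;<\;\sigma^2_{\rm opt}=2s^2+\frac3\rho\;<\;\sigma_0^2=\frac{2s^2+3}{\rho}.$$
For $s=2$ and $\rho=0.1$, the three variances are at most $20$, exactly $38$ and exactly $110$. As $s\to\infty$, the ratio $\sigma_0^2/\sigma^2_{\rm opt}$ tends to $1/\rho$.

## 6 Discussion

We have determined the smallest variance compatible with uniform triple robustness for linked data, and attained it throughout the union model. This also provides the extension to multiple sources that Luo et al. (2023) left open.

The optimality is among asymptotically linear estimators. Coverage is uniform, but convergence of the variance to its optimum is pointwise and may be slow. We have not studied finite-sample tuning. Unbounded working models and vanishing linkage probabilities are also left for future work.

# Supplementary Material

## S1 Preliminary lemmas

Order statements are uniform on $\mathcal P(c,C)$ unless a law or path has been fixed. Let $\|g\|_*$ be the least $M$ such that $g$ and its first two $\eta$-derivatives are bounded by $M(1+|Y|)$.

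The minimizer of (3) has the form $(\mathrm{Id}+\Gamma)^{-1}u$ with $\Gamma$ positive semidefinite, so $|\mathbf b_u|\le1$. Hence $\varphi$ and all control variates have uniformly bounded $\|\cdot\|_*$.

**Lemma S1.** *(i) We have $\hat\eta-\eta_P=\mathbb P_n\iota+O_p(n^{-1})$ and, for nonrandom $g$,*
$$\mathbb P_ng(\hat\eta)=Pg(\eta_P)+\mathbb P_n\zeta[g]+O_p(\|g\|_*/n).$$
*(ii) Let $\epsilon$ be small. For any law $P'$ of $O$ with $|dP'/dP-1|\le\epsilon$, the function $P'U$ has a unique root, equal to $\eta_P+P'\iota+O(\epsilon^2)$. Also, $\mathcal N_\epsilon(P)\subset\mathcal P(c/2,2C)$.*

*Proof.* Put $G=P\partial_\eta U(\eta_P)$. Assumption 4 gives $\|G^{-1}\|\le1/c$. Let $H$ have bounded second derivatives, and let $H$ and $\partial H$ be uniformly close to $PU$ and its derivative.

On a small ball of fixed radius around $\eta_P$, we have $\|\partial H-G\|\le c/4$. So $\eta\mapsto\eta-G^{-1}H(\eta)$ is a contraction of the ball into itself, and $H$ has a root $\eta'=\eta_P+O(|H(\eta_P)|)$. Moreover, $|H(\eta)|\ge(c/2)|\eta-\eta'|$ on $\Theta$. This follows from the derivative bound inside the ball and from Assumption 4(c) outside it. Taylor expansion gives
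$$\eta'-\eta_P=-G^{-1}H(\eta_P)+O\big[|H(\eta_P)|\{|H(\eta_P)|+\|\partial H(\eta_P)-G\|\}\big].$$

Taking $H=P'U$ proves (ii), since conditional densities on $\mathcal N_\epsilon(P)$ change by factors $1+O(\epsilon)$. The choice $H=\mathbb P_nU$ qualifies with probability tending to one, by Chebyshev's inequality on a finite net and the derivative bounds. This gives the expansion of $\hat\eta$. A second-order expansion of $g$, with $(\mathbb P_n-P)\partial_\eta g(\eta_P)=O_p(\|g\|_*n^{-1/2})$, completes (i). ∎

For fixed $P$, let $\Pi_S(X_S)$ be the orthogonal projector onto $\mathcal B_S(X_S)$. For a control variate $g$, obtain $g^\infty$ by replacing $(\mathbf b_u,\tilde\gamma)$ with $(\Pi_Su,\gamma_P)$ wherever they occur.

**Lemma S2.** *(i) Let $P'\in\mathcal M_j\cap\mathcal P(c/2,2C)$, and let the two blocks of $\eta$ used by $\mathcal M_j$ be the true values for $P'$. Then $P'\varphi(\eta)=\tau(P')$. If $g$ is in the list for a set containing $j$, then*
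$$P'g(\eta)=O(r^2)\ \text{ when }|\gamma-\tilde\gamma|\le2r,\qquad P'g^\infty(\eta)=O(|\gamma-\gamma_P|^2).$$
*(ii) For fixed $P$ and a fixed position in a list, $\|\zeta[g]-\zeta[g^\infty]\|_{L_2(P)}=o_p(1)$.*

*Proof.* (i) Marking working functions by a star, iterated expectation under $P'$ gives
$$E\varphi_z-E\mu_z=E\Big\{\frac{\rho}{\rho^\star}\Big(\frac{\pi_z}{\pi_z^\star}-1\Big)(\mu_z-\mu_z^\star)\Big\}+E\Big\{\Big(\frac\rho{\rho^\star}-1\Big)(\delta_z-\delta_z^\star)\Big\}.$$
This is zero in each submodel.

The first four families have mean zero under their models. So does $\mathcal G_A$ when the selection model is correct, since then $E(A_S\mid D)=0$. It remains to treat $\mathcal G_I$ and $\mathcal G_A$ under $\mathcal M_3$. By Assumption 1, it suffices to bound $E(h\mid X)$ for $h\in\mathcal H_S$.

For the first type of $h$, this mean is zero. For the second, (2) and the bounds on $f$ show that $|E(h\mid X_S)|$ is at most a constant times $\mathrm{var}_S^{1/2}\{b(\gamma)^{\rm T}m(\gamma)\}$. For $|\mathbf b|\le1$ and $\Delta=\gamma-\gamma'$, Taylor expansion gives
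$$\mathrm{var}_S^{1/2}\Big\{\Big(b+\sum_i\Delta_ib^i\Big)^{\rm T}m(\gamma)\Big\}\le\Lambda_0^{1/2}(\mathbf b;\gamma')+|\Delta|\Lambda_1^{1/2}(\mathbf b;\gamma')+O(|\Delta|^2).\tag{S1}$$
Comparing (3) with its value at zero shows that $\Lambda_0(\mathbf b_u;\tilde\gamma)\le r^4$ and $\Lambda_1(\mathbf b_u;\tilde\gamma)\le r^2$. The two claims follow from (S1) with $\gamma'=\tilde\gamma$ and $\gamma'=\gamma_P$.

(ii) Since $\tilde\gamma-\gamma_P=O_p(n^{-3/8})$, it suffices to consider sequences with $\tilde\gamma-\gamma_P=o(r)$. Fix $X_S$. The bounds on $\Lambda_0$ and $\Lambda_1$ show that every limit point of $\mathbf b_u$ lies in $\mathcal B_S$.

Write $\Pi_Su=(b,b^1,\dots,b^q)$, and replace its first component by $b+\sum_i(\tilde\gamma-\gamma_P)_ib^i$. At $\tilde\gamma$, the resulting vector has $\Lambda_0=o(r^4)$ by (S1), and $\Lambda_1=o(r^2)$ because $\Lambda_1^{1/2}$ is Lipschitz. Comparison in (3) gives $\limsup|\mathbf b_u-u|\le|\Pi_Su-u|$. Hence $\mathbf b_u\to\Pi_Su$, and dominated convergence proves the claim. ∎

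**Lemma S3.** *With probability tending to one uniformly, $|\tilde\eta-\eta_P|\le r$ and $\hat J\supset J(P)$. For each fixed $P$, $\hat J=J(P)$ with probability tending to one.*

*Proof.* For a correct model, Chebyshev's inequality, a union bound and Lemma S1 bound the largest test statistic by $O_p\{(k/n_1)^{1/2}\}=o_p(r)$.

Conversely, suppose every member of a family has mean zero at $\eta_P$. By completeness of the functions $u$, the corresponding model is correct. For $\mathcal G_\rho$, completeness first gives the ratios $\rho_S/\rho$, which determine the probabilities. A wrong model therefore has a fixed test statistic with a nonzero limit, while $r\to0$. ∎

Consider finitely many laws with a common $X$-marginal. A *patch* of them is a law that agrees with one of them on each cell of a finite partition of the $X$-space.

**Lemma S4.** *If the common marginal has no atoms and $\bar P$ is the average of the laws, then every event $E$ based on $n$ observations satisfies $\bar P^n(E)\le\sup_{\text{patches }P'}(P')^n(E)$.*

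*Proof.* Choose $M$ cells of equal probability, and assign the laws to cells independently and uniformly. Given covariate values in distinct cells, a sample from this random patch has the same conditional law as a sample from $\bar P$. A cell is repeated with probability at most $n^2/M$. Let $M\to\infty$. ∎

## S2 The proof of Theorem 1

### S2.1 Paths and scores

Fix a regular $P$ and a small $\epsilon>0$. A *path in $\mathcal M_j$* is a family of laws $P_t$ of $O$, for small $|t|$, with two properties:

- $dP_t/dP=1+ts+O(t^2)$ uniformly, for a bounded score $s$;
- each $P_t$ is induced by a law in $\mathcal M_j\cap\mathcal N_\epsilon(P)$ or, when $j=3$, by the average of two such laws with the same $X$-marginal, $f$ and $\mu$.

In both cases the treatment effect $\tau_t$ of the underlying laws is well defined. When we write a score as a function of $(R,D)$, we mean its conditional expectation given $O$.

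**Lemma S5.** *For a path in $\mathcal M_j$, $P(\psi_{\rm tr}s)=d\tau_t/dt|_{t=0}$. If $g$ is in the list for a set containing $j$, then $P(\zeta[g^\infty]s)=0$. If also $|\tilde\eta-\eta_P|\le r$, then $P(\zeta[g]s)=O(r)$ uniformly over the list. The constant depends on the path only through the bounds in its definition.*

*Proof.* Let $\eta_t$ be the root of $P_tU$. By Lemma S1(ii), $\eta_t=\eta_P+tP(\iota s)+O(t^2)$, so
$$P_tg(\eta_t)=Pg(\eta_P)+tP(\zeta[g]s)+O(\|g\|_*t^2).$$
The blocks of $\eta_t$ used by $\mathcal M_j$ are the true values, because the root is unique and the blocks of $U$ are separate. This also holds for an average, since its two components share these true values. Apply Lemma S2(i) to the underlying laws. Let $t\to0$ for $\varphi$ and $g^\infty$, and take $t$ to be a small multiple of $r$ for $g$. ∎

The mean-zero square-integrable functions of $D$ form the orthogonal sum of
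$$\mathcal T_X=\{s(X):Es=0\},\qquad\mathcal T_f=\{s(X,V):E(s\mid X)=0\},\qquad\mathcal T_\pi=\{(Z-\pi)a(X,V)\},$$
$$\mathcal T_\mu=\{(Y-\mu)a(L)\},\qquad\mathcal T_e=\{s:E(s\mid L)=E(sY\mid L)=0\}.$$
Here we use that $\mathrm{var}(Y\mid L)$ is bounded above and below, by Assumption 3. Also let $\mathcal T_\rho=\{s(R,X):E(s\mid X)=0\}$.

Choose bounded functions $\chi_0,\chi_1$ with $\int\chi_i\,d\lambda=1(i=0)$ and $\int y\chi_i\,d\lambda=1(i=1)$. Linear combinations of the indicators of two complementary half-lines of positive mass suffice. Then $\omega=\chi_1(Y)/p$ is bounded, with $E(\omega\mid L)=0$ and $E(\omega Y\mid L)=1$.

Bounded functions are dense in $\mathcal T_X,\mathcal T_f,\mathcal T_\pi,\mathcal T_\rho$ and $\mathcal T_\mu\oplus\mathcal T_e$, by truncation and centring. They are also dense in $\mathcal T_e$, because the continuous projection $s\mapsto s-E(s\mid L)-\mathrm{cov}(s,Y\mid L)\omega$ onto $\mathcal T_e$ preserves boundedness.

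Let $J$ be one of the six sets, with $J\subset J(P)$. Define $\mathcal T_J$ as the closed span of the following four types of scores.

**Type 1.** The paths $(1+ts)P$ give all bounded $s$ in

- $\mathcal T_X$, $\mathcal T_f$ or $\mathcal T_\mu\oplus\mathcal T_e$, if $1\in J$;
- $\mathcal T_X$, $\mathcal T_f$, $\mathcal T_\pi$ or $\mathcal T_e$, if $2\in J$;
- $\mathcal T_X$, $\mathcal T_\rho$, $\mathcal T_\pi$ or $\mathcal T_e$, if $3\in J$.

**Type 2.** Move one parameter coordinate of a working model used in $J$, keeping the other components of the law fixed. For $\gamma_i$, let $\mu^t$ be the working mean after adding $t$ to that coordinate, and use the density
$$p_t=p+(\mu^t-\mu^0)\chi_1.\tag{S2}$$
Its score is $\omega\,\partial_i\mu$. These paths stay in every $\mathcal M_j$ with $j\in J$.

The remaining types are included only if $3\in J$, and they use the following construction. Take a law in $\mathcal M_3$, a pattern $S\in\mathcal R_0$, and a bounded $d(D)$ with $E(d\mid X,V)=0$ and $E\{d(Y-\mu)\mid L\}=0$ under that law. For small $\kappa$, consider the two density ratios
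$$\{1\pm\kappa(I_S-\rho_S)\}\{1+\kappa(\kappa\rho_S\pm1)d\}.\tag{S3}$$
The first factor depends on $(R,X)$ and the second on $D$. Each has conditional mean one given $X$. Both laws therefore satisfy Assumption 1, and they preserve the $X$-marginal, $f$ and $\mu$. The average of the two ratios is $1+\kappa^2I_Sd$. We fix $\kappa$ small enough that the laws below lie in $\mathcal N_\epsilon(P)$ for small $t$.

**Type 3.** For bounded $s$ in $\mathcal T_\pi$ or $\mathcal T_e$, apply (S3) to $P$ with $d=ts/\kappa^2$. This gives the score $I_Ss$.

**Type 4.** Let $w(X,V)$ be bounded, with $E(w\mid X_S)=0$ and $E(wm\mid X_S)=0$. Put $s_w=(2Z-1)w/\pi_Z$. Apply (S3) to the law defined by (S2), with
$$d=d_t=s_w(\chi_0+\mu^t\chi_1)/p_t.$$
The two conditions on $d$ follow from the definitions of $\chi_0$ and $\chi_1$. Relative to $P$, the averaged law has density
$$1+(\mu^t-\mu)\omega(1+\kappa^2I_Ss_w)+\kappa^2I_Sd_0.$$
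The last term does not affect the law of $O$. Indeed, $E(d_0\mid W_S)$ at $Z=z$ and $Y=y$ is proportional to $E[w\{\chi_0(y)+\mu_z\chi_1(y)\}\mid X_S]=0$. We therefore have a path, with score $\omega\,\partial_i\mu\,(1+\kappa^2I_Ss_w)$. Given Type 2, it adds the direction $I_Ss_w\omega\,\partial_i\mu$ to the span. In particular, $\mathcal T_J$ does not depend on $\epsilon$.

### S2.2 The orthogonal complement

Let $\mathcal Z_J$ be the closed span of the functions $\zeta[g^\infty]$, for $g$ in the list for $J$.

**Lemma S6.** *$\mathcal Z_J$ is the orthogonal complement of $\mathcal T_J$ among mean-zero square-integrable functions of $O$.*

*Proof.* Lemma S5 gives one inclusion. Conversely, let $g=\sum_SI_Sg_S(W_S)$ have mean zero and be orthogonal to $\mathcal T_J$. With $\bar g=E(g\mid D)=\sum_S\rho_Sg_S$,
$$g=I\bar g/\rho+\sum_{S\in\mathcal R_0}A_Sg_S.\tag{S4}$$
Type 1 shows that $\bar g\in\mathcal T_\pi$ if $1\in J$, and that $\bar g\in\mathcal T_\mu$ if $2\in J$. If both hold, then $\bar g=0$.

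*Step 1: the form of $g_S$ when $3\in J$.* Orthogonality to $\mathcal T_X$ and $\mathcal T_\rho$ gives $E(g_S\mid X)=0$ for every $S$. The spaces $\mathcal T_\pi$ and $\mathcal T_e$ are closed under multiplication by $1/\rho_S$. Type 3 therefore gives $g_S\in\mathcal T_f\oplus\mathcal T_\mu$ for $S\in\mathcal R_0$. Type 1 gives the same for $\bar g$, and hence for $g_F$.

Fix $S\in\mathcal R_0$, and write $g_S=\xi(X,V)+b(L)(Y-\mu)$ with $\xi\in\mathcal T_f$. The law of $D$ is equivalent to the product of its $X$-marginal, $\nu$, counting measure and $\lambda$. Thus the slope and intercept of $g_S$ in $Y$ can be computed by least squares under $\lambda$, and depend only on $(Z,X_S)$. It follows that $\xi=e_z(X_S)+b_z(X_S)\mu_z$ for $z=0,1$ and some functions $e_z$. Consequently $b^{\rm T}m=e_0-e_1$ depends only on $X_S$, and
$$g_S=E(\xi\mid X_S)+b_Z(Y-\delta_{S,Z}).\tag{S5}$$

*Step 2: the derivative condition when $3\in J$.* Since $E(g_S\omega\mid L)=b_Z$, Type 4 gives $E(\rho_Sw\,b^{\rm T}\partial_im)=0$ for every permitted $w$.

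Regress $b^{\rm T}\partial_im$ on $(1,m)$ conditionally on $X_S$, using the Moore–Penrose inverse. Call the slope $-b^i$ and the residual $w_i$. The function $w=w_i1(|b|+|b^i|\le M)$ is permitted for every $M$, so $w_i=0$. Hence $\mathbf b=(b,b^1,\dots,b^q)$ belongs to $\mathcal B_S$ almost surely.

Each truncation $\mathbf b\,1(|\mathbf b|\le M)$ is fixed by $\Pi_S$, so it is an $L_2$ limit of linear combinations of the functions $\Pi_Su$. Its first component tends to $b$ in $L_2$ as $M\to\infty$. By (S5), $g_S$ lies in the closed span of $\{h^\infty(\eta_P):h\in\mathcal H_S\}$.

*Step 3: approximation by the list.* There are finite linear combinations $h_l$ of the limiting control variates for $J$ such that $h_l(\eta_P)\to g$ in $L_2$. For $J=\{3\}$, this follows from $g=\sum_SI_Sg_S$ and Steps 1 and 2. For the other five sets it follows from (S4) and the restriction on $\bar g$, together with Step 2 when $3\in J$.

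*Step 4: estimated parameters.* Each $h_l$ involves only parameters of the models used in $J$. Take a Type 2 path with coordinate vector $\mathbf e$ and score $s$. Lemma S2(i) gives $P_th_l(\eta_P+t\mathbf e)=O(t^2)$. Hence $Ph_l=0$ and
$$(P\partial_\eta h_l)\mathbf e=-P(h_ls)\to-P(gs)=0.$$
By (1), $\zeta[h_l]\to g$. ∎

### S2.3 Proof of part (a)

Condition on the first part of the data, and work on the event in Lemma S3. Put $g_0=\varphi$. Chebyshev's inequality, union bounds and the fourth moment condition give
$$\max_{0\le l\le k}\sup_O\frac{|\tilde\zeta[g_l]-\zeta[g_l]|}{1+|Y|}=O_p(r),\qquad\max_{0\le l,l'\le k}|(\mathbb P^{(2)}-P)\zeta[g_l]\zeta[g_{l'}]|=O_p(kr).$$
Write $g_a=\varphi-\sum_la_lg_l$. Then, simultaneously for all $a$,
$$\big|\mathbb P^{(2)}(\tilde\zeta[g_a])^2-P(\zeta[g_a])^2\big|\le(1+|a|^2)\,O_p(k^2r).\tag{S6}$$
Comparison with $a=0$ in the ridge criterion gives $\hat\sigma^2=O_p(1)$ and $|\hat a|^2=O_p(k)$. Hence $\sum_l|\hat a_l|$ and $\|\hat g\|_*$ are $O_p(k)$. Put $\psi_n=\zeta[\hat g]$. Since $k^3r\to0$, (S6) gives $\hat\sigma^2-P\psi_n^2=o_p(1)$.

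Next we bound $P\psi_n^2$ below. The path (S2) with $i=1$ stays in every submodel containing $P$, even if the outcome model is wrong. Its defining bounds are uniform in $P$, and $d\tau_t/dt\ge c$ by Assumption 4(b). Lemma S5 gives $P(\psi_ns)\ge c-O_p(kr)$ for its score $s$. By the Cauchy–Schwarz inequality, $P\psi_n^2$ exceeds a positive constant with probability tending to one uniformly.

Now condition on the first two parts. Lemmas S1 and S2 give
$$\hat\tau_{\rm opt}-\tau=\mathbb P^{(3)}\psi_n+O_p(k/n+kr^2)=\mathbb P^{(3)}\psi_n+o_p(n^{-1/2}).\tag{S7}$$
Since $P|\psi_n|^3=O_p(k^3)=o_p(\sqrt n)$ and $n_1/n\to0$, the Berry–Esseen theorem proves uniform normality. Stability follows from Lemma S1(ii). ∎

### S2.4 Proof of part (b)

Fix $P$ and put $J=J(P)$. By Lemma S3, we may assume $\hat J=J$. Define $\psi_{\rm opt}$ as the projection of $\psi_{\rm tr}$ onto $\mathcal T_J$. Then $\sigma^2_{\rm opt}\le P\psi_{\rm tr}^2$.

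By Lemma S6, $\psi_{\rm tr}-\psi_{\rm opt}$ can be approximated arbitrarily well by $\sum_la_l\zeta[g_l^\infty]$, with a fixed finite vector $a$. Its penalty $|a|^2/k$ tends to zero. The optimality of $\hat a$, (S6) and Lemma S2(ii) therefore give
$$P\psi_n^2\le\sigma^2_{\rm opt}+o_p(1).$$
For each score $s$ generating $\mathcal T_J$, Lemma S5 gives
$$P(\psi_ns)=P(\psi_{\rm tr}s)+O_p(kr)=P(\psi_{\rm opt}s)+o_p(1).$$
Since $P\psi_n^2=O_p(1)$, this convergence extends to the closed span, and in particular to $s=\psi_{\rm opt}$. Expanding the square shows that $P(\psi_n-\psi_{\rm opt})^2=o_p(1)$.

Finally, (S7), conditional Chebyshev and $n_1/n\to0$ give $\hat\tau_{\rm opt}-\tau=\mathbb P_n\psi_{\rm opt}+o_p(n^{-1/2})$. The convergence of $\hat\sigma^2$ follows from Section S2.3. ∎

### S2.5 Proof of part (c)

Let $T_n$ be the competitor. Put $g=\psi-\psi_{\rm opt}$ and $\Delta_n=\sqrt n(T_n-\hat\tau_{\rm opt})$. Both estimators are stable, so for some $\epsilon$ and $M$,
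$$\limsup_n\sup_{P'\in\mathcal N_\epsilon(P)}P'(|\Delta_n|>M)\le1/2.$$
The same bound holds under $P_{h/\sqrt n}$, for every fixed $h$ and every path of Types 1–4. For Types 3 and 4 this follows from Lemma S4, because every patch of the two laws (S3) lies in $\mathcal M_3\cap\mathcal N_\epsilon(P)$.

Under $P$, $\Delta_n=\sqrt n\,\mathbb P_ng+o_p(1)$, and the log likelihood ratio of the path is $h\sqrt n\,\mathbb P_ns-h^2Ps^2/2+o_p(1)$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $\Delta_n$ converges under $P_{h/\sqrt n}$ to $N\{hP(gs),Pg^2\}$. Letting $h\to\infty$ forces $P(gs)=0$.

Thus $g$ is orthogonal to $\mathcal T_J$, which contains $\psi_{\rm opt}$. This proves the identity. ∎

## S3 The proof of Theorem 2

(a) We have $E(\psi_0\mid D)=\phi$ and $E(\psi_0\mid R,X)=E(\phi\mid X)$. So $P(\psi_0s)$ is the derivative of $\tau_t$ for paths of Types 1 and 2. The additional directions of Types 3 and 4 do not change $\tau_t$. They are also orthogonal to $\psi_0$, because they have mean zero given $(R,X)$ and $I_S\psi_0$ is a function of $(R,X)$ for $S\in\mathcal R_0$. By Lemma S5, $\psi_0-\psi_{\rm tr}\perp\mathcal T_J$. Hence $\psi_{\rm opt}$ is also the projection of $\psi_0$, and $\sigma^2_{\rm opt}\le\sigma_0^2$.

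Let $\mathcal T_D$ be the closure of $\{E(s\mid O):s=s(D),\ Es=0\}$. Without working models, the tangent space is the orthogonal sum $\mathcal T_D\oplus\mathcal T_\rho$. Since $\tau$ does not depend on selection, its canonical gradient $\psi_{\rm np}$ lies in $\mathcal T_D$. If $3\notin J$, all generating paths satisfy Assumption 1. The projections of $\psi_{\rm tr}$ and $\psi_{\rm np}$ onto $\mathcal T_J$ then coincide, which proves the second claim.

For later use, note that $\mathcal T_D\subset\mathcal T_{\{1,2\}}$. So for $J=\{1,2\}$ this common projection is $\psi_{\rm np}$ itself.

(b) The inclusion $\mathcal T_{\{1,2\}}\subset\mathcal T_{\{1,2,3\}}$ gives $\sigma^2_{\rm np}\le\sigma^2_{\rm opt}$. The product formula in Lemma S2 gives $P\partial_\eta\varphi=0$, so $\psi_{\rm tr}=\psi_0$.

Let $K=1$, $A=1-I/\rho$ and $W=(X,Z,Y)$. For square-integrable $h(W)$,
$$E(I\phi/\rho+Ah)^2=E\phi^2+E\{(1-\rho)(\phi-h)^2/\rho\}.\tag{S8}$$
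Taking $h=E(\phi\mid X)$ gives $\sigma_0^2$. Taking $h=E(\phi\mid W)$ gives a gradient orthogonal to all functions $Au(W)$. By (S4), these span the orthogonal complement of $\mathcal T_D$, so this gradient is $\psi_{\rm np}$.

For a limiting member of $\mathcal G_A$, the mean is $E\{E(A\mid X)E(h^\infty\mid X)\}$. Both factors vanish at $\eta_P$, so the mean has zero derivative and $\zeta[Ah^\infty]=Ah^\infty$. By the truncation argument in Lemma S6, $\mathcal Z_{\{1,2,3\}}$ consists of the functions $Ab_Z(Y-\delta_Z)$ with square-integrable $b(X)\in B(X)$.

Lemma S6 identifies $\sigma^2_{\rm opt}$ with the squared distance from $\psi_0$ to this space. Minimizing (S8) separately for each $X$ gives the stated formula. The minimizer is measurable and bounded, since $\pi_z$ and $\mathrm{var}(Y\mid L)$ are bounded below. ∎

## S4 The proof of Proposition 3

Let $J'=J(P)\setminus\{3\}$ if this is nonempty, and $J'=\{3\}$ otherwise. By Lemma S3, $\hat\tau^\dagger$ uses the list for $J'$ with probability tending to one. For fixed $P$, Sections S2.3 and S2.4 apply with $J'$ in place of $J(P)$, because $J'\subset J(P)$. The influence function is therefore the projection of $\psi_{\rm tr}$ onto $\mathcal T_{J'}\subset\mathcal T_{J(P)}$. The comparisons with $\sigma^2_{\rm np}$ follow from Section S3(a). ∎

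## S5 The proof of Theorem 4

Let $Q$ be the law of $D$ under $P$, and let $W=(X,Z,Y)$. Obtain $\mu'$ by adding a small $t>0$ to $\gamma_1$. Choose $e(X,V)$ with $E(e\mid X)=0$ and
$$E(e\mu_1'\mid X)=E\{\pi(\mu_1-\mu_1')\mid X\},\qquad E(e\mu_0'\mid X)=E\{(1-\pi)(\mu_0'-\mu_0)\mid X\}.$$
By the eigenvalue condition, there is a solution that is linear in the conditionally centred $(\mu_0',\mu_1')$ and is uniformly $O(t)$.

Let $Q'$ have the same $X$-marginal and $f$ as $Q$, with propensity score $\pi+e$ and outcome mean $\mu'$. Since $Y$ is binary, the three equations imply that $W$ has the same law under $Q$ and $Q'$. The effect under $Q'$ is at least $\tau+ct$, and $\ell=dQ/dQ'-1$ is uniformly $O(t)$.

For each $(z,y)\in\{0,1\}^2$ and each sign, define a law as follows. Its selection probability is $\rho(X)\{1\pm\kappa1(Z=z,Y=y)\}$. Its full-data law is $Q'$, except that $\mathrm{pr}(Z=z\mid X,V)$ is multiplied by $1\pm4\ell(X,V,z,y)/\kappa$, with the other arm adjusted accordingly. These eight laws and all their patches satisfy MAR and have components $f$ and $\mu'$. They lie within the required neighbourhood if we choose first $\kappa$ and then $t$ small.

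Their average has $D$-marginal $Q'$. On the event $I=1$, its measure is $\rho(1+\ell)Q'=\rho Q$. It therefore agrees with $P$ both on the linked data and on the marginal law of $W$. Hence it induces the same law of $O$.

Put $\Delta=ct/2$ and $E=\{T_n\le\tau+\Delta\}$. If $P^n(E)\le1/2$, the conclusion holds at $P$. Otherwise, Lemma S4 gives a patch under which $E$ has probability greater than $1/2$. Under that patch, the estimation error on $E$ is at least $\Delta$. ∎
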